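\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\pI}{\mathsf{I}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}

\title{A Short Proof of Tolerant Stabilizer Testing for Mixed States}
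\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer and Liang showed that $\mathrm{poly}(1/\eps_1)$ copies of an $n$-qubit mixed state and $n\cdot\mathrm{poly}(1/\eps_1)$ time suffice to distinguish stabilizer fidelity at least $\eps_1$ from stabilizer fidelity at most $\eps_2\le\eps_1^{O(1)}$. Their proof, like its pure state predecessors, invokes the Balog--Szemer\'edi--Gowers and polynomial Freiman--Ruzsa theorems. We give a short proof that assumes only textbook facts about Pauli operators and Shannon entropy. It applies a symmetric form of the entropy method of Gowers, Green, Manners, and Tao directly to the bias $\eta$ of the test. The lower bound on the fidelity improves from $\Omega(\eta^{1089})$ to $\eta^{25}$.
\end{abstract}

\section{Introduction}

A tolerant tester has to accept every input that is reasonably close to a given class, and reject every input that is much farther away. When the class is the set of $n$-qubit stabilizer states, closeness is measured by the \emph{stabilizer fidelity}
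\[
\calF(\rho)\coloneqq\max_{\ket\phi\text{ stabilizer}}\braket{\phi|\rho|\phi}.
\]

\begin{problem}\label{prob:test}
Let $1\ge\eps_1>\eps_2\ge0$. An unknown $n$-qubit density matrix $\rho$ satisfies either $\calF(\rho)\ge\eps_1$ or $\calF(\rho)\le\eps_2$. Using copies of $\rho$, determine which.
\end{problem}

For pure inputs, Gross, Nezami, and Walter \cite{GNW21} solved the case $\eps_1=1$ with a six-copy test, and \cite{GIKL23,GIKL24} showed that this test tolerates some error. The works \cite{AD25,ABD24,BvDH24,MT24} then reached a polynomial gap between $\eps_1$ and $\eps_2$. Iyer and Liang \cite{IL24} extended that result to mixed inputs. Their test has bias
\[
\eta(\rho)\coloneqq\frac1{2^n}\sum_{P\in\{\pI,\pX,\pY,\pZ\}^{\otimes n}}\tr(P\rho)^6,
\]
and they prove that $\Omega(\eta^{1089})\le\calF\le\eta^{1/6}$.

The difficulty is the lower bound. Its proof in \cite{IL24} has the same outline as the pure state proof in the recent survey \cite[Section 2.2.2]{BCDG26}. One randomly rounds the large Pauli weights to a set that is approximately closed under addition. The Balog--Szemer\'edi--Gowers (BSG) theorem gives a subset with small doubling, and the polynomial Freiman--Ruzsa (PFR) theorem \cite{GGMT25} gives a heavy coset. One then shifts this coset to the origin, bounds the size of its noncommuting part, and covers it by isotropic subspaces.

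\subsection{This Work}

We reprove the main theorem of \cite{IL24} in the following explicit form.

\begin{theorem}\label{thm:main}
Every $n$-qubit mixed state satisfies
\[
\eta(\rho)^{25}\le\calF(\rho)\le\eta(\rho)^{1/6}.
\]
If $\Delta\coloneqq\eps_1^6-\eps_2^{1/25}>0$, then Problem~\ref{prob:test} can be solved with probability at least $3/4$ using $O(\Delta^{-2})$ copies and $O(n\Delta^{-2})$ time. In particular, $O(\eps_1^{-12})$ copies and $O(n\eps_1^{-12})$ time suffice whenever $\eps_2\le2^{-25}\eps_1^{150}$.
\end{theorem}

As in \cite{IL24}, each round of the tester consumes six copies, two at a time, and uses Clifford operations without ancillas. The soundness proof is Section~\ref{sec:sound}, and it assumes no result from additive combinatorics. Three observations make it short.
\begin{enumerate}
\item The bias is the normalizing constant of a distribution on triples with sum zero, and $\log(1/\eta)$ bounds the mutual information between two entries of such a triple. Starting from this distribution removes the thresholding, the random rounding, and the combinatorial BSG theorem.
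\item The entropy method simplifies when it is run on \emph{one} random variable with side information. The arguments of \cite{GGMT25,Lia24} track a pair of variables through five families of updates, and balance two different mutual informations. Here symmetry leaves one mutual information and three inequalities, which we add up.
\item The mass of \emph{any} coset gives a lower bound on $\calF$, in exactly the form that the entropy argument needs. No covering by isotropic subspaces is required.
\end{enumerate}

\begin{remark}
The hypothesis is written as $\eps_2\le\eps_1^{O(1)}$ in \cite{IL24}, where the soundness bound carries an unspecified constant factor. Under the constant-free hypothesis $\eps_2\le\eps_1^{151}$ we have $\Delta\ge\eps_1^6(1-\eps_1)/25$, so Theorem~\ref{thm:main} gives $O(\eps_1^{-12}(1-\eps_1)^{-2})$ copies. Some dependence on $1-\eps_1$ is then necessary for every tester: if $\eps_2=\eps_1^C$ and $\eps_1\to1$, the one-qubit states $\mathrm{diag}(\eps_i,1-\eps_i)$ have fidelities $\eps_i$, and their trace distance tends to zero.
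\end{remark}

\paragraph{Related Works}
Our proof contains a simplified version of the argument behind PFR, and is not independent of its ideas. Some argument of that strength is to be expected. For pure states $\eta$ is polynomially related to the Gowers $U^3$ norm \cite{AD25}, and the polynomial inverse theorem for that norm is equivalent to PFR \cite{GT10,Lov12}.

The strategy of penalized minimization, using sums, fibers, and a final zero-sum triple, is due to Gowers, Green, Manners, and Tao \cite{GGMT25}. The closest version to ours is that of Liao \cite{Lia24}. We take from it the relative entropy penalty, its behavior under sums and conditioning, and the weight $8$. Lemma~\ref{lem:triple} is a variant of the entropic BSG lemma of \cite{Tao10} and \cite[Lemma A.2]{GGMT25}. The two operations in Definition~\ref{def:source} form Ar{\i}kan's polar transform \cite{Ari09}. Variables with side information also occur in \cite{ASSV24,Par26}, which use PFR as an input.

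On the quantum side, the measurement comes from \cite{GNW21,HLK24}, the completeness bound from \cite{GIKL23,GIKL24,IL24}, and the distribution $\mu$ below from \cite{IL24}. The use of a normal form and a purity bound in Lemma~\ref{lem:coset} follows \cite{AD25,ABD24}. Our contribution is the three observations listed above.

\section{Preliminaries}

\subsection{Weyl Operators}

Let $G=\F_2^{2n}$, with the symplectic product $[(a,b),(c,d)]=a\cdot d+b\cdot c$. The symplectic complement $E^\perp$ of a subspace $E$ satisfies $(E^\perp)^\perp=E$ and $\abs{E}\abs{E^\perp}=4^n$. The sum $\sum_{x\in E^\perp}(-1)^{[x,y]}$ equals $\abs{E^\perp}$ if $y\in E$, and vanishes otherwise.

The Weyl operators $W_x$, for $x\in G$, are the elements of $\{\pI,\pX,\pY,\pZ\}^{\otimes n}$, indexed so that $W_{(a,b)}$ is proportional to $\pX^a\pZ^b$. They are an orthogonal basis of the $2^n\times2^n$ matrices, and $W_xW_yW_x=(-1)^{[x,y]}W_y$.

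Fix a state $\rho$ for the rest of the paper. Write $\calF=\calF(\rho)$, $\eta=\eta(\rho)$, and $\chi(y)=\tr(W_y\rho)$. Both $\calF$ and $\eta$ are at least $2^{-n}$. Define
\begin{equation}\label{eq:mu}
\mu(x)\coloneqq\frac1{2^n}\tr(\rho W_x\rho W_x)=\frac1{4^n}\sum_{y\in G}(-1)^{[x,y]}\chi(y)^2,
\end{equation}
where the second expression comes from substituting $\rho=2^{-n}\sum_y\chi(y)W_y$.

\begin{fact}\label{fact:mu}
The function $\mu$ is a probability distribution on $G$ with $\mu(x)\le2^{-n}$ for all $x$, and
\[
\eta=2^n\sum_{t+u+v=0}\mu(t)\mu(u)\mu(v).
\]
\end{fact}
\begin{proof}
The trace of a product of two states lies in $[0,1]$, so $0\le\mu\le2^{-n}$. By \eqref{eq:mu} and orthogonality of characters, $\sum_x\mu(x)=\chi(0)^2=1$ and $\sum_{u,v}\mu(u+v)\mu(u)\mu(v)=4^{-n}\sum_y\chi(y)^6$.
\end{proof}

\subsection{Stabilizer States}

A Clifford unitary permutes the Weyl operators up to sign under conjugation. The stabilizer states are the images of $\ket{0^n}$ under Clifford unitaries. They include the computational basis, and $\calF$ is Clifford invariant. We use the standard normal form given by symplectic Gram--Schmidt.

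\begin{fact}[See, e.g., \cite{FCY04}]\label{fact:normal}
For every subspace $E\subseteq G$ there are $r,k\ge0$ with $r+k\le n$ and a Clifford unitary that conjugates $\{W_x:x\in E\}$, up to signs, to
\[
\{\pI,\pZ\}^{\otimes r}\otimes\{\pI,\pX,\pY,\pZ\}^{\otimes k}\otimes\pI^{\otimes(n-r-k)}.
\]
\end{fact}

\subsection{Entropy}

All random variables take finitely many values, and logarithms are in base $2$. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and let a variable stand for its law. We use the chain rule, strict concavity of $H$, and submodularity:
\[
H(A)+H(A,B,C)\le H(A,B)+H(A,C).
\]
We also use that $D$ is nonnegative, is jointly lower semicontinuous, and satisfies data processing; see \cite{CT06}.

The \emph{Ruzsa distance} between two distributions on $G$ is the continuous function
\[
d(\alpha,\beta)\coloneqq H(\alpha*\beta)-\tfrac12H(\alpha)-\tfrac12H(\beta),
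\]
where $\alpha*\beta$ is the law of the sum of independent samples.

\begin{fact}\label{fact:zero}
We have $d(\alpha,\beta)\ge0$. If $d(\alpha,\beta)=0$, then $\alpha$ is uniform on a coset of a subspace.
\end{fact}
\begin{proof}
The law $\alpha*\beta$ is an average of the translates of $\alpha$ by the points in the support of $\beta$. So $H(\alpha*\beta)\ge H(\alpha)$, with equality only if these translates coincide. The same holds with $\alpha$ and $\beta$ exchanged. If $d(\alpha,\beta)=0$, then $\alpha$ and $\beta$ are both translates of $\alpha*\beta$, so their supports have the same differences. Hence $\alpha$ is invariant under translation by any difference of two points of its own support. It is therefore uniform on a coset of its group of periods.
\end{proof}

\section{The Algorithm}

One round of the test consists of three Bell measurements on pairs of copies.

\begin{lemma}\label{lem:alg}
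From six copies of $\rho$ one can produce, in time $O(n)$, a $\pm1$ random variable with mean $\eta$. The procedure handles two copies at a time and uses Clifford operations and no ancillas.
\end{lemma}
\begin{proof}
Split the copies into three pairs. In each pair, and for each $j\le n$, measure the two $j$th qubits in the Bell basis. This measures $\pX\otimes\pX$ and $\pZ\otimes\pZ$. Let $a_j$ be the product of the three $\pX\otimes\pX$ outcomes at position $j$, and let $b_j$ be the product of the three $\pZ\otimes\pZ$ outcomes. Output
\[
\prod_{j=1}^n\frac{1+a_j+b_j-a_jb_j}{2}\in\{\pm1\}.
\]
Since $\pX^{\otimes6}\pZ^{\otimes6}=-\pY^{\otimes6}$, we have measured the observable
\[
\bigotimes_{j=1}^n\frac{\pI^{\otimes6}+\pX^{\otimes6}+\pZ^{\otimes6}+\pY^{\otimes6}}{2}=\frac1{2^n}\sum_{x\in G}W_x^{\otimes6},
\]
whose expectation in $\rho^{\otimes6}$ is $\eta$.
\end{proof}

\section{Completeness}

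\begin{lemma}\label{lem:complete}
$\calF\le\eta^{1/6}$.
\end{lemma}
\begin{proof}
The projector onto a stabilizer state $\ket\phi$ has the form $2^{-n}\sum_{x\in L}\pm W_x$ with $\abs L=2^n$. By the power mean inequality,
\[
\braket{\phi|\rho|\phi}\le\frac1{2^n}\sum_{x\in L}\abs{\chi(x)}\le\Big(\frac1{2^n}\sum_{x\in L}\chi(x)^6\Big)^{1/6}\le\eta^{1/6}.\qedhere
\]
\end{proof}

\section{Soundness}\label{sec:sound}

We will define a number $m$ by an entropy minimization problem and show that
\[
\log(1/\calF)\le m\le25\log(1/\eta).
\]
Apart from Fact~\ref{fact:mu}, the only quantum input is the following bound.

\begin{lemma}\label{lem:coset}
Every coset $C$ of a subspace of $G$ satisfies $\mu(C)^2\le\calF\cdot\abs C/2^n$.
\end{lemma}
\begin{proof}
Write $C=a+E^\perp$. Summing \eqref{eq:mu} over $C$ gives
\[
\mu(C)=\frac1{\abs E}\sum_{y\in E}(-1)^{[a,y]}\chi(y)^2\le\frac1{\abs E}\sum_{y\in E}\chi(y)^2.
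\]
As $\abs C\abs E=4^n$, it suffices to prove $\sum_{y\in E}\chi(y)^2\le\sqrt{2^n\abs E\calF}$. This claim is Clifford invariant, so we may take $E$ as in Fact~\ref{fact:normal}, with $\abs E=2^{r+2k}$.

Measure the first $r$ qubits of $\rho$ in the computational basis and discard the last $n-r-k$. Let $\sigma_z$ be the unnormalized $k$-qubit state left by outcome $z$, and let $w_z=\tr\sigma_z$ be its probability. The expectation of $\pZ^s\otimes P\otimes\pI$ in $\rho$ is $\sum_z(-1)^{s\cdot z}\tr(P\sigma_z)$. Parseval's identity in $s$ and then in $P$ gives
\[
\sum_{y\in E}\chi(y)^2=2^{r+k}\sum_z\tr(\sigma_z^2)\le2^{r+k}\sum_zw_z^2\le2^{r+k}\max_zw_z.
\]
Each $w_z$ is a sum of $2^{n-r}$ diagonal entries of $\rho$, and each such entry is at most $\calF$. Hence $w_z\le\min\{1,2^{n-r}\calF\}\le\sqrt{2^{n-r}\calF}$, which proves the claim.
\end{proof}

Next we define a penalty for moving away from $\mu$. Let $\calK$ be the convex hull of the translates of $\mu$. This set is compact, contains the uniform distribution, and is closed under convolution with any distribution. For a $G$-valued variable $X$, put
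\[
\tau(X)\coloneqq H(X)-n+2\min_{\nu\in\calK}D(X\|\nu).
\]
As with entropy, $\tau(X\mid A)$ denotes the average over $a$ of $\tau(X\mid A=a)$.

\begin{lemma}\label{lem:tau}
The penalty has the following properties.
\begin{enumerate}[(a)]
\item $\tau(X)\ge0$.
\item $\tau(X)\ge\log(1/\calF)$ if $X$ is uniform on a coset.
\item $\tau(X+Y)\le\tau(X)+H(X+Y)-H(X)$ if $X$ and $Y$ are independent.
\item $\tau(X\mid A)\le\tau(X)+I(X;A)$ for every random variable $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ attain the minimum for $X$.

(a) Since $\nu\le2^{-n}$, we have $H(X)+D(X\|\nu)=\Ex\log(1/\nu(X))\ge n$. Also $D(X\|\nu)\ge0$.

(b) If $X$ is uniform on $C$, data processing gives $D(X\|\nu)\ge\log(1/\nu(C))$. So $\tau(X)\ge\log\big(\abs C/(2^n\nu(C)^2)\big)$. Now $\nu(C)$ is an average of the $\mu$-masses of translates of $C$, and Lemma~\ref{lem:coset} bounds each of them.

(c) If $Y$ has law $\beta$, then $\nu*\beta\in\calK$, and $D(X+Y\|\nu*\beta)\le D(X\|\nu)$ by data processing.

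(d) Use the same $\nu$ for every value of $A$. On average, conditioning lowers $H(X)$ by $I(X;A)$ and raises $D(X\|\nu)$ by $I(X;A)$.
\end{proof}

We minimize over random variables that come with side information.

\begin{definition}\label{def:source}
A \emph{source} $\calS=(X\mid A)$ is a $G$-valued variable $X$ together with a jointly distributed variable $A$. Put $H(\calS)=H(X\mid A)$ and $\tau(\calS)=\tau(X\mid A)$. Given an independent copy $(X',A')$ of $(X,A)$, the \emph{sum} and the \emph{fiber} of $\calS$ are the sources
\[
\calS^+\coloneqq(X+X'\mid A,A'),\qquad\calS^-\coloneqq(X\mid X+X',A,A').
\]
The \emph{doubling} of $\calS$ is
\[
d(\calS)\coloneqq H(\calS^+)-H(\calS)=\Ex d(\alpha_A,\alpha_{A'})\ge0,
\]
where $\alpha_a$ is the law of $X$ given $A=a$. Finally, let
\[
m\coloneqq\inf_{\calS}\big(\tau(\calS)+8d(\calS)\big)\ge0.
\]
\end{definition}

The chain rule gives $H(\calS^+)+H(\calS^-)=2H(\calS)$. Combining this with parts (c) and (d) of Lemma~\ref{lem:tau}, applied for each value of $(A,A')$, we obtain
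\begin{equation}\label{eq:moves}
H(\calS^\pm)=H(\calS)\pm d(\calS),\qquad\tau(\calS^\pm)\le\tau(\calS)+d(\calS).
\end{equation}

Both bounds on $m$ use the next lemma. It says that a zero-sum triple whose entries are nearly pairwise independent has conditional laws with small doubling.

\begin{lemma}\label{lem:triple}
If $T,U,V$ are $G$-valued variables with $T+U+V=0$, then
\[
m\le\tau(U\mid T)+8\big(I(T;U)+I(U;V)+I(V;T)\big).
\]
\end{lemma}
\begin{proof}
Any two of the variables determine the third, so every pair has entropy $J\coloneqq H(T,U,V)$. Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $T$, and set $Z=U+U'=V+V'$. The triples $(Z,U,V)$ and $(T,U,U')$ determine each other, so
\[
H(Z,U,V)=H(T)+2H(U\mid T)=2J-H(T).
\]
By submodularity,
\[
H(Z)+2J-H(T)\le H(Z,U)+H(Z,V)=H(U,U')+H(V,V')\le2H(U)+2H(V).
\]
Since $H(Z\mid T)\le H(Z)$ and $H(U\mid T)=J-H(T)$, it follows that
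\[
H(Z\mid T)-H(U\mid T)\le2\big(H(T)+H(U)+H(V)\big)-3J=I(T;U)+I(U;V)+I(V;T).
\]
For each $t$, regard the law of $U$ given $T=t$ as a source with constant side information. Its doubling is $H(Z\mid T=t)-H(U\mid T=t)$. Apply the definition of $m$ to this source and average over $t$.
\end{proof}

The test itself supplies the first triple.

\begin{lemma}\label{lem:upper}
$m\le25\log(1/\eta)$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:mu}, the weights $2^n\mu(t)\mu(u)\mu(v)/\eta$ define a probability distribution on the triples with $t+u+v=0$. Let $(T,U,V)$ have this distribution, which is symmetric in its three entries. Taking the expected logarithm of the weights gives
\[
H(T,U)=3\big(H(U)+D(U\|\mu)\big)-n-\log(1/\eta).
\]
Substituting $H(T,U)=2H(U)-I(T;U)$, we find
\[
\log(1/\eta)=I(T;U)+H(U)-n+3D(U\|\mu)\ge I(T;U)+\tau(U).
\]
Lemma~\ref{lem:triple} and Lemma~\ref{lem:tau}(d) give $m\le\tau(U)+25I(T;U)$. This is at most $25\log(1/\eta)$, because $\tau(U)\ge0$.
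\end{proof}

The second triple comes from four copies of a source. It shows that a source that nearly attains $m$ has doubling close to zero.

\begin{lemma}\label{lem:decrement}
Every source satisfies $m\le\tau(\calS)+\big(8-\frac1{55}\big)d(\calS)$.
\end{lemma}
\begin{proof}
Abbreviate $\tau=\tau(\calS)$, $d=d(\calS)$, and $d^\pm=d(\calS^\pm)$. Take independent copies $(X_i,A_i)$ of $(X,A)$ for $1\le i\le4$, and put
\[
T=X_1+X_3,\qquad U=X_1+X_2,\qquad V=X_2+X_3,\qquad B=\Big(\sum_{i=1}^4X_i,\,A_1,A_2,A_3,A_4\Big).
\]
Then $T+U+V=0$, since $G$ has characteristic $2$. Permuting the first three copies preserves their joint law, realizes every permutation of $T,U,V$, and only reorders the entries of $B$. Hence
\[
\iota\coloneqq I(T;U\mid B)=I(U;V\mid B)=I(V;T\mid B).
\]
Up to a bijective relabeling of the side information,
\begin{align*}
(\calS^+)^-&=(U\mid B)&&\text{(take the sums of copies $1,2$ and of copies $3,4$)},\\
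(\calS^-)^+&=(U\mid T,B)&&\text{(take the fibers of copies $1,3$ and of copies $2,4$)}.
\end{align*}
By \eqref{eq:moves}, these sources have entropies $H(\calS)+d-d^+$ and $H(\calS)-d+d^-$. The difference is $\iota$, so
\begin{equation}\label{eq:split}
d^++d^-+\iota=2d.
\end{equation}
Also by \eqref{eq:moves}, $\tau(\calS^\pm)\le\tau+d$ and $\tau(U\mid T,B)\le\tau+d+d^-$. We therefore have three bounds:
\begin{align*}
m&\le\tau+d+8d^+&&\text{(the source $\calS^+$)},\\
m&\le\tau+d+8d^-&&\text{(the source $\calS^-$)},\\
m&\le\tau+d+d^-+24\iota&&\text{(Lemma~\ref{lem:triple} given $B=b$, averaged over $b$)}.
\end{align*}
Add them with weights $24$, $23$, and $8$, and use \eqref{eq:split}:
\[
55m\le55\tau+55d+192(d^++d^-+\iota)=55\tau+439d.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sound}
$\calF\ge\eta^{25}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper}, it suffices to show that $m\ge\log(1/\calF)$. Suppose instead that $m<c<\log(1/\calF)$ for some $c$, which is then positive.

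The set of pairs of distributions $(\alpha,\beta)$ on $G$ with $\tau(\alpha)\le c$ is compact, because $\calK$ is compact and $D$ is lower semicontinuous. By Fact~\ref{fact:zero} and Lemma~\ref{lem:tau}(b), $d(\alpha,\beta)$ is positive on this set, so it is at least some $\delta>0$ there. As $\tau\ge0$ and $d\ge0$, \emph{every} pair satisfies $\tau(\alpha)+(c/\delta)\,d(\alpha,\beta)\ge c$. Averaging over $(\alpha_A,\alpha_{A'})$ gives
\begin{equation}\label{eq:compact}
\tau(\calS)+(c/\delta)\,d(\calS)\ge c\qquad\text{for every source }\calS.
\end{equation}
Now choose sources $\calS_j$ with $\tau(\calS_j)+8d(\calS_j)\to m$. Lemma~\ref{lem:decrement} forces $d(\calS_j)\to0$, and hence $\tau(\calS_j)\to m$. Taking the limit in \eqref{eq:compact} gives $m\ge c$, a contradiction.
\end{proof}

The number $\delta$ may depend on $n$ and $\rho$. Both are fixed when the limit is taken, so $\delta$ does not enter the final bound.

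\section{Conclusion}

It remains to turn the two inequalities into a tester.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $\calF$ are Lemma~\ref{lem:complete} and Theorem~\ref{thm:sound}. They show that $\eta\ge\eps_1^6$ in the first case of Problem~\ref{prob:test}, and that $\eta\le\eps_2^{1/25}=\eps_1^6-\Delta$ in the second. Run the procedure of Lemma~\ref{lem:alg} independently $N=\lceil16/\Delta^2\rceil$ times, and accept if the average output is at least $\eps_1^6-\Delta/2$. By Chebyshev's inequality, the error probability is at most $4/(N\Delta^2)\le1/4$. The cost is $6N$ copies and $O(nN)$ time. Finally, $\eps_2\le2^{-25}\eps_1^{150}$ implies $\Delta\ge\eps_1^6/2$.
\end{proof}

We do not know the best exponent in Theorem~\ref{thm:sound}. It is at least $1$, since the maximally mixed state has $\calF=\eta=2^{-n}$.

\end{document}
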